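\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\va{{\bm a}}
\def\vm{{\bm m}}
\def\vn{{\bm n}}
\def\vu{{\bm u}}
\def\vv{{\bm v}}
\def\vw{{\bm w}}
\def\vx{{\bm x}}
\def\vz{{\bm z}}
\def\vbeta{{\bm\beta}}
\def\mI{{\bm I}}
\def\mU{{\bm U}}
\def\mX{{\bm X}}
\def\mZ{{\bm Z}}
\def\cB{{\mathcal B}}
\def\cM{{\mathcal M}}
\def\cN{{\mathcal N}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}

\begin{document}

\title{A Short Proof of Differential Privacy for Residual Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual perturbation trains a ResNet with Gaussian noise added to its input and to every residual mapping. Tao, Ling, Shi, and Wang state that the resulting model is differentially private (DP), and that one term of the privacy budget falls like $1/(i+1)$ at depth $i$. We give a short, self-contained proof of both claims with the original constants. It treats the entire training run as one Gaussian mechanism and needs no R\'enyi divergence or composition theorem. The whole-model claim requires only bounded inputs. For the layerwise claim, we show that the theorem's normality hypothesis forces every batch-normalized branch to vanish, so that the noise variances add. That claim is therefore true but narrow in scope. A counterexample with frozen normalization shows that the original argument has a gap, which our proof avoids.
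\end{abstract}

\section{Introduction}\label{sec:intro}
The weights of a neural network can reveal the data on which it was trained. Differential privacy (DP) \cite{dwork} limits this leakage, and in deep learning it is usually obtained by clipping and perturbing gradients \cite{abadi}. Tao, Ling, Shi, and Wang \cite{tao} instead perturb the forward pass of a ResNet \cite{he}. Their main theorem \cite[Theorem~1]{tao} gives one privacy budget for the whole model and a smaller budget for each deeper layer.

Their proof, the only one we know, works in R\'enyi DP \cite{mironov}. It runs a recursion for the R\'enyi divergence through the layers, transfers the result to gradients and then to weight updates, composes over iterations, and converts back to DP. \emph{We ask whether the same budgets can be obtained from a single comparison of two Gaussian vectors.}

\subsection{Our Contribution}
We show that they can. Everything that training does at depth $i$ and above is determined by the features entering depth $i$, and these features, collected over all iterations, form one Gaussian vector.
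\begin{itemize}[leftmargin=*]
\item We prove every conclusion of \cite[Theorem~1]{tao}, with the same noise levels, from two elementary lemmas that we also prove. The whole-model guarantee uses only the first lemma and no assumption on the hidden layers.
\item The second lemma determines what the normality hypothesis of \cite{tao} means under batch normalization: the residual branches are zero. The factor $1/(i+1)$ then comes from adding $i+1$ variances.
\item As a supplement, we treat frozen normalization statistics. The theorem survives for every non-affine activation. For the identity activation we give a counterexample, which shows that a proof of the layerwise claim must use more about the network than the original one does.
\end{itemize}

\subsection{Related Work}
The model and the statement of Theorem~\ref{thm:main} are due to \cite{tao}. Obtaining a private model by adding noise to the training data is known as input perturbation \cite{fukuchi,kang}, and our whole-model argument is the standard combination of this idea with post-processing. Lemma~\ref{lem:gauss} is the usual moment bound for the Gaussian mechanism \cite{abadi,bun,mironov}. Training with private inputs and public labels is also studied in \cite{rao}.

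That later noise can strengthen an earlier guarantee is the theme of privacy amplification by iteration \cite{feldman} and by diffusion \cite{balle}. We need only its simplest instance, the addition of Gaussian variances \cite[Example~1]{balle}. Annamalai \cite{annamalai} shows that hiding intermediate iterates need not amplify privacy, because information can be stored in the weights. Our counterexample is in the same spirit, with one layer storing information for another.

Maps that carry Gaussian laws to Gaussian laws are a classical subject \cite{nabeya,stroock}, and the proof of Theorem~\ref{thm:frozen}(a) is an instance of the familiar principle that a map preserving a large normal family is affine. We have not seen Lemma~\ref{lem:rigid}, which concerns a single input law and uses the form of batch normalization, or its application to privacy.

\subsection{Organization}
Sec.~\ref{sec:alg} specifies the training algorithm. Sec.~\ref{sec:theory} states the results and discusses their scope. The proofs are in Sec.~\ref{sec:proofs}, where Sec.~\ref{sec:proof1} contains the whole proof of the main theorem.

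\subsection{Notations}
Bold letters are vectors or matrices, $\|\cdot\|$ is the Euclidean norm, and $\odot$ is the entrywise product. The ball of radius $R>0$ about the origin of $\RR^d$ is $B(\mathbf 0,R)$. Superscripts index layers and subscripts index records. As in \cite{tao}, the letter $\pi$ is a noise level.

\section{Algorithms}\label{sec:alg}
\subsection{Residual Perturbation}
Let $S=\{(\vx_j,y_j)\}_{j=1}^N$ be the training set. Iteration $t\in\{1,\ldots,T\}$ takes a batch $\cB_t$ of $b$ distinct indices. For $j\in\cB_t$ and $0\le i<M$, Strategy~I of \cite{tao} computes
\begin{equation}\label{eq:net}
\begin{aligned}
\vx_j^0&=\vx_j+\pi\vn_j,\\
\vx_j^{i+1}&=\vx_j^i+\phi(\mU^i\vx^i)_j+\gamma\vn_j^i,
\end{aligned}
\end{equation}
and predicts $\vw^\top\vx_j^M$. Here $\mU^i\in\RR^{d\times d}$, and the noise vectors are independent $\cN(\mathbf 0,\mI)$ samples, drawn afresh in each iteration. We call $\phi(\mU^i\vx^i)_j$ the \emph{branch} and $\vx_j^i+\phi(\mU^i\vx^i)_j$ the \emph{output} of the residual mapping.

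The map $\phi={\rm BN}(\psi)$ applies a nondecreasing Lipschitz activation $\psi$ entrywise and then batch normalization \cite{ioffe}. If one coordinate takes the values $z_1,\ldots,z_b$ across the batch, with average $\bar z$, then
\begin{equation}\label{eq:bn}
{\rm BN}(z)_j=\frac{z_j-\bar z}{\sqrt{\frac1b\sum_{l}(z_l-\bar z)^2+\tau}},
\end{equation}
where $\tau>0$ is the usual stabilizing constant. Sec.~\ref{sec:scale} covers an additional scale and shift.

\subsection{Training}
Write $\mU^M:=\vw$. The batch loss is a function of the predictions and labels. Each $\mU^i$ is updated by a fixed measurable rule from its own past values and gradients. This includes the stochastic gradient descent (SGD) of \cite{tao}, as well as momentum, Adam, and clipping weights to an interval. The initial weights and the batches are chosen independently of the data and the noise. As in the proof in \cite{tao}, each index occurs in at most $K:=Tb/N$ batches, so $K$ is the number of epochs.

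\section{Main Theory}\label{sec:theory}
\subsection{Differential Privacy Guarantee}
Following the proof in \cite{tao}, we call two training sets \emph{adjacent} if one arises from the other by replacing a single input $\vx_j$.

\begin{definition}[\cite{dwork}]
A mechanism $\cM$ is $(\epsilon,\delta)$-DP if
$\PP[\cM(S)\in O]\le e^\epsilon\,\PP[\cM(S')\in O]+\delta$
for all adjacent $S,S'$ and all measurable $O$.
\end{definition}

We state the normality hypothesis of \cite{tao} in the form used in its proof, where the weights are held fixed during a forward pass.
\begin{itemize}[leftmargin=2.2em]
\item[(H)] For each training set under consideration and at each iteration, given the current weights and batch, the output of every residual mapping for each record in the batch is normally distributed, with mean of norm at most $G$.
\end{itemize}
The original proof also takes the covariance to be the same for adjacent training sets. We do not need this.

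\begin{theorem}\label{thm:main}
Suppose that all inputs lie in $B(\mathbf 0,R)$. For $\epsilon>0$ and $\delta,\lambda\in(0,1)$, put
\begin{gather*}
\alpha=\frac{\log(1/\delta)}{(1-\lambda)\epsilon}+1,\qquad
\kappa=\sqrt{\frac{2Tb\alpha}{N\lambda\epsilon}},\\
\epsilon_i=\Big(\frac{\lambda}{i+1}+1-\lambda\Big)\epsilon .
\end{gather*}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\pi>R\kappa$, the whole trained model is $(\epsilon,\delta)$-DP.
\item If in addition (H) holds and $\gamma>G\kappa$, then $(\mU^i,\ldots,\mU^M)$ is $(\epsilon_i,\delta)$-DP for each $0\le i\le M$. In particular, $\mU^i$ is $(\epsilon_i,\delta)$-DP and $\vw$ is $(\epsilon_M,\delta)$-DP.
\end{enumerate}
Both statements hold even if all $T$ iterates of the named weights are released.
\end{theorem}

Theorem~\ref{thm:main} is proved in Sec.~\ref{sec:proof1}.

\subsection{Frozen Normalization Statistics}
The notation of \cite{tao} suppresses the dependence of $\phi$ on the batch. We use batch statistics because that is how batch normalization is trained, and because \cite{tao} elsewhere relies on it to make $\phi$ bounded. One could instead freeze the statistics, so that
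\begin{equation}\label{eq:frozen}
\phi(\vz)=\va\odot\psi(\vz)+\vbeta
\end{equation}
acts on each record separately, with $\va,\vbeta$ fixed in advance for each layer. For this variant we keep the equal-covariance assumption of the original proof.
\begin{itemize}[leftmargin=2.2em]
\item[(H$'$)] At each iteration, given the current weights, every input $\vx\in B(\mathbf 0,R)$ produces normal outputs whose means have norm at most $G$ and whose covariances do not depend on $\vx$.
\end{itemize}

\begin{theorem}\label{thm:frozen}
Let $\phi$ be given by \eqref{eq:frozen} and replace (H) by (H$'$). Then Theorem~\ref{thm:main}(a) still holds. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Theorem~\ref{thm:main}(b) holds whenever $\psi$ is not affine, for instance for ReLU.
\item Theorem~\ref{thm:main}(b) can fail when $\phi$ is the identity and SGD clips $\mU^0$ to an interval.
\end{enumerate}
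\end{theorem}

Theorem~\ref{thm:frozen} is proved in Sec.~\ref{sec:proof2} and is not used for Theorem~\ref{thm:main}.

\subsection{Remarks on the Privacy Guarantee}
\paragraph{Hypothesis (H) is restrictive}
It can be satisfied: take ReLU with the convention $\psi'(0)=0$, initialize $\mU^0,\ldots,\mU^{M-1}$ at zero, and set $G=R$. By Lemma~\ref{lem:rigid}, however, it fails as soon as some branch is nonzero. For networks trained in practice, the applicable guarantee is Theorem~\ref{thm:main}(a).

\paragraph{The gap in the original argument}
The proof in \cite{tao} charges a layer nothing for an iteration whose batch omits the replaced record. This is valid only conditionally on all current weights, and the lower layers have seen that record through less noise. They can pass it upward later, as they do in Theorem~\ref{thm:frozen}(b). The original argument does not use the form of $\phi$, and it uses the update only as post-processing, so it would apply equally to that counterexample.

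\paragraph{Labels are not protected}
Adjacency cannot be enlarged to allow a change of label. Take $T=1$, $N=b$, zero initial weights, and SGD on the squared loss, so that (H) holds with $G=R$. If all labels are $0$, the trained $\vw$ is $\mathbf 0$. If one label is changed to $1$, it is almost surely nonzero.

\section{Technical Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
\subsubsection{Two Lemmas}
Both lemmas use the fact that shifting a Gaussian multiplies its density by an exponential.

\begin{lemma}\label{lem:gauss}
Let $\vn$ be a standard Gaussian vector, $\vv$ a fixed vector, $\alpha>1$, and $\delta\in(0,1)$. Put $\eta=\alpha\|\vv\|^2/2+\log(1/\delta)/(\alpha-1)$. Then for every measurable $O$,
\[
\PP[\vn+\vv\in O]\le e^\eta\,\PP[\vn\in O]+\delta .
\]
\end{lemma}
\begin{proof}
The density of $\vn+\vv$ is $e^{\Lambda}$ times that of $\vn$, where $\Lambda(\vz)=\vv^\top\vz-\|\vv\|^2/2$. The part of $O$ on which $\Lambda\le\eta$ thus contributes at most $e^\eta\,\PP[\vn\in O]$. By Markov's inequality, the rest contributes at most
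\[
\EE\, e^{(\alpha-1)(\Lambda(\vn+\vv)-\eta)}
=e^{(\alpha-1)(\alpha\|\vv\|^2/2-\eta)}=\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\mX_l\sim\cN(\vm_l,s^2\mI)$, $1\le l\le b$, be independent, with $s>0$, and let $\mU$ be a fixed matrix. If $\mX_1+\phi(\mU\mX)_1$ is normally distributed, then $\phi(\mU\mX)_1=\mathbf 0$ almost surely.
\end{lemma}
\begin{proof}
For $b=1$ the expression \eqref{eq:bn} is zero, so let $b\ge2$. Let $\xi$ and $g$ be the $k$-th coordinates of $\mX_1$ and $\phi(\mU\mX)_1$, and let $\vu^\top$ be the $k$-th row of $\mU$. Put $r_l=\vu^\top\mX_l$, $z_l=\psi(r_l)$, and $D=z_1-\bar z$. Then \eqref{eq:bn} reads
\[
g=\frac{D}{\sqrt{D^2/(b-1)+C}},\qquad
C=\tau+\frac1b\sum_{l\ge2}(z_l-z^*)^2,
\]
where $z^*$ is the average of $z_2,\ldots,z_b$. Hence $|g|\le\sqrt b$, and $g$ is nondecreasing in $r_1$. Also, $g\ge0$ if $r_1=\max_l r_l$, and $g\le0$ if $r_1=\min_l r_l$.

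Let $g_\theta$ be the value of $g$ when $\xi$ is replaced by $\xi+\theta s^2$, that is, when $r_1$ is replaced by $r_1+\theta s^2u_k$. Shifting the Gaussian $\xi$ gives
\[
F(\theta):=\EE\,e^{\theta g_\theta}=\EE\,e^{\theta(\xi+g)}\big/\,\EE\,e^{\theta\xi}.
\]
Since $\xi$ and $\xi+g$ are normal, $\log F$ is a polynomial. Since $|\log F(\theta)|\le\sqrt b\,|\theta|$, it is a multiple of $\theta$. Therefore
\begin{equation}\label{eq:one}
F(\theta)F(-\theta)=1\qquad\text{for all }\theta\in\RR .
\end{equation}

\emph{Case $u_k\ge0$.} Here $g_{-1}\le g\le g_1$, so \eqref{eq:one} gives $\EE e^{g}\,\EE e^{-g}\le1$. This forces equality in the Cauchy--Schwarz inequality, so $g$ is almost surely constant. The constant is $0$, because each of the events $r_1=\max_lr_l$ and $r_1=\min_lr_l$ has positive probability.

\emph{Case $u_k<0$.} For $\theta>0$ we have $g_\theta\le g$. We also have $g_\theta\le0$ unless $r_1-r_l>\theta s^2|u_k|$ for some $l$, a Gaussian tail event of probability $O(e^{-c\theta^2})$ with $c>0$. Thus, as $\theta\to\infty$,
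\[
F(\theta)\le\EE\min(1,e^{\theta g})+O\big(e^{\sqrt b\,\theta-c\theta^2}\big)\longrightarrow\PP[g\ge0].
\]
Symmetrically, $\limsup_{\theta\to\infty}F(-\theta)\le\PP[g\le0]$. By \eqref{eq:one}, both probabilities equal $1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix a depth $i$, taking $i=0$ for part (a), and note that $\epsilon_0=\epsilon$. Let $S'$ arise from $S$ by replacing the input $\vx$ with $\vx'$. We may condition on the initial weights and the batches. Let $\mZ$ list the features $\vx_j^i$, $j\in\cB_t$, from all $T$ iterations.

\emph{Step 1: $\mZ$ is Gaussian.} We claim that almost surely, in every iteration,
\begin{equation}\label{eq:sum}
\vx_j^i=\vx_j+\pi\vn_j+\gamma(\vn_j^0+\cdots+\vn_j^{i-1}).
\end{equation}
For $i=0$ this is \eqref{eq:net}, and no hypothesis is needed. If it holds at one depth, then, given the current weights, the features at that depth are independent Gaussians with a common spherical covariance. By (H) and Lemma~\ref{lem:rigid} their branches vanish, so it holds at the next depth. Hence $\mZ$ is the list of clean inputs plus $\cN(\mathbf 0,s^2\mI)$ noise, where $s^2=\pi^2+i\gamma^2$.

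\emph{Step 2: $\mZ$ is private.} Put $\Delta=\|\vx-\vx'\|\le2R$, so that $\pi\ge\kappa\Delta/2$. If $i\ge1$, then $\vx$ and $\vx'$ are the means of the corresponding outputs of the first residual mapping, so $\Delta\le2G$ and $\gamma\ge\kappa\Delta/2$. In all cases $s^2\ge(i+1)\kappa^2\Delta^2/4$. The replaced input is listed at most $K$ times, so the means of $\mZ/s$ under $S$ and $S'$ differ by a vector $\vv$ with
\[
\frac{\alpha\|\vv\|^2}{2}\le\frac{\alpha K\Delta^2}{2s^2}\le\frac{2\alpha K}{(i+1)\kappa^2}=\frac{\lambda\epsilon}{i+1}.
\]
Since $\log(1/\delta)/(\alpha-1)=(1-\lambda)\epsilon$, Lemma~\ref{lem:gauss} shows that $\mZ$ is $(\epsilon_i,\delta)$-DP.

\emph{Step 3: $\mZ$ determines the weights.} Condition also on all noise vectors $\vn_j^l$ with $l\ge i$, which are independent of $\mZ$ by \eqref{eq:sum}. In any iteration, the gradients for $\mU^i,\ldots,\mU^M$ are determined by the current values of these weights, the features $\vx^i_j$, and the labels. So all iterates of these weights are a function of $\mZ$, and it is the same function for $S$ and $S'$. Every event about them is an event about $\mZ$, and Step~2 applies. Averaging over the conditioned variables finishes the proof.
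\end{proof}

\subsection{Normalization with Scale and Shift}\label{sec:scale}
The same proof covers branches $\va^l\odot{\rm BN}(\psi)+\vbeta^l$, where $\va^l,\vbeta^l$ are fixed or are trained like the other weights. Part (a) is unchanged. In Lemma~\ref{lem:rigid}, multiply $g$ by $a_k$ and split the cases by the sign of $a_ku_k$. The scaled term then vanishes almost surely, and so identically by continuity. Thus each residual mapping is a translation by $\vbeta^l$.

Let $\mZ$ list the right-hand sides of \eqref{eq:sum}, which now differ from the features by $\sum_{l<i}\vbeta^l$. For $l<i$, the gradient for $\vbeta^l$ is the batch sum of the gradients for $\vx^i_j$. Step~3 therefore computes these shifts from $\mZ$ along with the upper layers. For Step~2, run $S$ and $S'$ with the same noise. The runs agree until the replaced input is first used. At that time $\vx+\vbeta^0$ and $\vx'+\vbeta^0$ both have norm at most $G$, so again $\Delta\le2G$.

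\subsection{Proof of Theorem~\ref{thm:frozen}}\label{sec:proof2}
The proof of Theorem~\ref{thm:main}(a) did not use the form of $\phi$, so only (a) and (b) need an argument.

\begin{proof}[Proof of (a)]
We show by induction on depth that each branch equals the fixed vector $\psi(0)\va+\vbeta$ of its layer. Then \eqref{eq:sum} holds up to a fixed translation, and Steps~2 and~3 apply as before.

By the induction hypothesis, the feature entering the layer is $\cN(\vm,s^2\mI)$, where $\vm$ ranges over a ball as the input varies. Let $h(\vz)$ be the $k$-th coordinate of $\vz+\phi(\mU\vz)$, and let $\mu(\vm)=\EE\,h(\vm+s\vn)$. By (H$'$), for every $\theta\in\RR$,
\begin{multline*}
\log\int\exp\Big(\theta h(\vz)+\frac{\vm^\top\vz}{s^2}-\frac{\|\vz\|^2}{2s^2}\Big)d\vz\\
=\theta\mu(\vm)+\frac{\|\vm\|^2}{2s^2}+c(\theta),
\end{multline*}
where $c(\theta)$ does not depend on $\vm$. The left side is convex in $\vm$ by H\"older's inequality. Drop $c(\theta)$, divide by $|\theta|$, and let $\theta\to\pm\infty$. Both $\mu$ and $-\mu$ are then convex, so $\mu$ agrees on the ball with an affine function $A$.

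The Gaussian location family is complete: if $\EE f(\vm+s\vn)=0$ for all $\vm$ in an open ball, then $f=0$ almost everywhere \cite[Theorem~4.3.1]{lehmann}. Taking the continuous function $f=h-A$ shows that $a_k\psi(\vu^\top\vz)$ is affine in $\vz$, where $\vu^\top$ is the $k$-th row of $\mU$. As $\psi$ is not affine, either $a_k=0$ or $\vu=\mathbf 0$. In both cases the $k$-th coordinate of the branch is $a_k\psi(0)+\beta_k$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $d=M=1$, $T=2$, $N=2b$, $R=1$, and $G=2$, with two disjoint batches. The network is $x^1=(1+U)x^0+\gamma n^0$. Start from $U=0$ and $w=b$. Run SGD with step size $1$ on the batch average of the loss $-ywx^1$, clipping $U$ to $[0,1]$. Given the weights, the output $(1+U)(x+\pi n)$ is normal, its mean has absolute value at most $2$, and its variance does not depend on $x$. So (H$'$) holds for every training set. Choose
\[
\epsilon=100,\quad\lambda=0.9,\quad\delta=e^{-1},\quad\pi^2=1/40,\quad\gamma=2\pi .
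\]
Then $\alpha=1.1$ and $\kappa^2=2.2/90<1/40$. Both noise conditions hold for every $b$, and the claimed budget for $w$ is $\epsilon_1=55$.

Let the first batch contain the replaced input $x\in\{1,-1\}$ with label $1$, and let its other labels be $0$. Let all inputs and labels in the second batch be $1$. If $x^0=x+\pi n$ and $x^1$ are the features of the replaced record, the first step gives
\[
U_1=\min(1,\max(0,x+\pi n)),\qquad w_1=b+x^1/b .
\]
The second step gives
\[
w_2=w_1+\frac1b\sum_{j\in\cB_2}\big[(1+U_1)(1+\pi n_j)+\gamma n_j^0\big].
\]
As $b\to\infty$, the variable $w_2-b-1$ tends to $U_1$ in probability. Hence $\PP[w_2>b+7/4]$ tends to $\PP[x+\pi n>3/4]$. This limit exceeds $1/2$ for $x=1$. For $x=-1$ it is at most $\exp(-(7/4)^2/(2\pi^2))=e^{-61.25}$. Since
\[
e^{55}e^{-61.25}+e^{-1}<0.38,
\]
the weight $w_2$ is not $(55,e^{-1})$-DP once $b$ is large.
\end{proof}

\section{Concluding Remarks}
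The privacy theorem for residual perturbation follows from one Gaussian comparison applied to the whole training run. Its whole-model guarantee comes from the input noise alone and applies to any network of the form \eqref{eq:net}. Its layerwise guarantee holds because exact normality leaves the residual branches inactive. How much privacy the hidden-layer noise adds when the branches are active is not settled here. An answer will have to account for what the lower layers carry from one iteration to the next.

\end{document}
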